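\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}

\title{Parity Breaking and Limit Laws for Optimal Matching on the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the limit law and the variance of the Wasserstein distance between the uniform measure on $\{-1,1\}^n$ and the empirical measure of $N$ samples. The fluctuations are Gaussian for $n^{1+\delta}\le N\ll n^2/\log n$, half-normal from there up to $N=2^{(1-\delta)n}$, and skew-normal when $N$ is at least of order $2^n$. The central limit theorem fails because the Kantorovich potential breaks the symmetry between even and odd vertices. For $n^{1+\delta}\le N\le 2^{(1/2-\delta)n}$ we also solve the transport problem exactly, with high probability.
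\end{abstract}

\maketitle

\section{Introduction}
Let $\mu$ be a probability measure on a metric space, and let $\mu_N$ be the empirical measure of independent samples $X_1,\dots,X_N$ from $\mu$. The optimal matching problem asks for the behavior of the random variable $\mathsf{W}_1(\mu_N,\mu)$: first its mean, and then its fluctuations.

In Euclidean space the mean has a long history, for which we refer to \cite{AKT,Tal,AST}. Fluctuations are harder. Central limit theorems for the quadratic cost between distinct measures are proved in \cite{dBL}, and the quadratic matching cost on tori of dimension at least five is studied in \cite{Feng26}. For independent edge costs, see the central limit theorem in \cite{Mor}. On a fixed finite space, the limit as $N\to\infty$ is the maximum of a Gaussian process over the dual polytope \cite{SM}. This description does not tell us the shape of the law when the space is large.

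We take $\mu$ to be uniform on the Boolean cube $\BB=\{-1,1\}^n$ with the Hamming distance $d$, and write $W=\mathsf{W}_1(\mu_N,\mu)$. Feng \cite{Feng} proposed this setting as a high-dimensional model in which the matching distance might be evaluated accurately. That paper bounds $\EE W$ from both sides in the four regimes $N=n^\alpha$ with $\alpha\ge2$, $N=e^{\lambda n}$, $N=c2^n$ and $N\gg2^n$. For the fluctuations it gives $\Var(W)=O(n^2/N)$ and a matching concentration inequality.

We find the limit law in all four regimes, and it is Gaussian in none of them. Say that $W$ has \emph{fluctuations of type $(a,b)$} if it can be coupled with independent standard normal variables $Z_1,Z_2$ so that, as $n\to\infty$,
\begin{align*}
\Big\|W-\EE W-aZ_1-b\big(|Z_2|-\sqrt{2/\pi}\big)\Big\|_{L^2}=o(a+b).
\end{align*}
In particular, $\Var(W)\sim a^2+(1-2/\pi)b^2$. All logarithms are natural. Put
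\begin{align}\label{sigma}
p_s=2^{-n}\binom ns,\quad q_s=2^{-n}\binom{n-1}s,\quad \Phi_s=\sum_{t\le s}p_t,\quad
\sigma=\frac12-N\sum_{s=0}^{n-1}q_s(1-\Phi_s)^{N-1}.
\end{align}

\begin{theorem}\label{main}
Fix $\delta>0$. In each of the following cases, $W$ has fluctuations of type $(a,b)$.

When $n^{1+\delta}\le N\le n^{1/\delta}$, we have
\begin{align}\label{small}
a=\frac{\sqrt{\log N}}{2N},\qquad b=\frac{\log N}{3n\sqrt N}.
\end{align}

When $n^2\le N\le2^{(1-\delta)n}$, we have
\begin{align}\label{inter}
a=0,\qquad b=\frac{\sigma}{\sqrt N}.
\end{align}
Here $0<\sigma<\frac12$, and $\sigma$ stays away from $0$ if $N=e^{\lambda n}$ with $0<\lambda<\log2$.

When $N/2^n\to c\in(0,\infty)$, let $\xi=(c-\mathrm{Poisson}(c))/\sqrt c$. We have
\begin{align}\label{large}
a^2=\frac{\Var|\xi|-(\EE[\xi|\xi|])^2}{4N},\qquad b^2=\frac{\Var|\xi|}{4N}.
\end{align}

When $N/2^n\to\infty$, we have
\begin{align}\label{vlarge}
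a^2=b^2=\frac{1-2/\pi}{4N}.
\end{align}
\end{theorem}

By \eqref{small}, the law passes from Gaussian to half-normal at $N\asymp n^2/\log n$. In \eqref{inter} the limit is bounded from below. The limits in \eqref{large} and \eqref{vlarge} are skew-normal.

The absolute value comes from parity. Let $\chi(x)=x_1\cdots x_n$, and call $x$ even if $\chi(x)=1$ and odd otherwise. Let $\rho(x)=\min_i d(x,X_i)$, and let $T(x)$ be the set of indices attaining this minimum. All sample points nearest to $x$ have the same parity. Define
\begin{align*}
D=2^{-n}\sum_{x\in\BB}\rho(x),\qquad
V=\frac{\#\{i:X_i\text{ is even}\}}N-\mu\{x:\text{the sample points nearest to $x$ are even}\}.
\end{align*}

\begin{theorem}\label{exact}
We always have $W\ge D+|V|$. When $n^{1+\delta}\le N\le2^{(1/2-\delta)n}$,
\begin{align}\label{formula}
W=D+|V|
\end{align}
with probability tending to one. If in addition $N\ge n^2$, then
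\begin{align}\label{mean}
\EE W=\sum_{s=0}^{n-1}(1-\Phi_s)^N+(1+o(1))\,\sigma\sqrt{\frac2{\pi N}}.
\end{align}
\end{theorem}

For $N=e^{\lambda n}$ in this range, the error in \eqref{mean} is exponentially small, whereas the bounds in \cite{Feng} leave a window of order $\log n$.

Here is the reason for \eqref{formula}. Sending each vertex to a nearest sample point costs $D$. The Voronoi cells have almost equal volumes, as is known to happen in high-dimensional Euclidean space \cite{AS}. On the cube many vertices have several nearest points, and dividing their mass suitably balances the cells at no cost. But a tie never joins an even point to an odd one. The imbalance $V$ between the two classes therefore remains, and costs one extra step per unit of mass.

On the dual side, there are two competing potentials, exchanged by a reflection of the cube, and $W$ is the larger of their values. For large $N$ these potentials are almost constant on one parity class. Kahn \cite{Kahn} and Galvin \cite{Gal} found the same two phases for a uniformly random homomorphism from the cube to $\mathbb Z$. Our potential is a maximizer in a random environment, and we use flows and expansion in place of counting.

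Section 2 collects the tools. Section 3 proves \eqref{large} and \eqref{vlarge}. Section 4 proves \eqref{small} and \eqref{formula}, and Section 5 completes \eqref{inter} and \eqref{mean}. Section 6 lists what remains open.

\section{Preliminary}
As in \cite{Feng}, $E$ is the average over $\BB$ and $\EE$ is the expectation over the sample. The letters $\kappa$ and $C$ denote small and large positive constants, which may change from line to line. They may depend on $\delta$ and, in Section 3, on a lower bound for $N/2^n$. We always take $n$ large, and write $o_2(t)$ for a random variable whose $L^2$ norm is $o(t)$.

\subsection{Wasserstein distance}
By duality \cite{Vil}, $W$ is the maximum of
\begin{align*}
J(f)=E[f]-\frac1N\sum_{i=1}^Nf(X_i)
\end{align*}
over $1$-Lipschitz $f$. A \emph{height function} is a map $f:\BB\to\mathbb Z$ with $|f(x)-f(y)|=1$ on every edge.

\begin{lemma}
The maximum of $J$ is attained at a height function.
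\end{lemma}
\begin{proof}
Take an extreme point $f$ of the polytope of $1$-Lipschitz functions vanishing at a fixed vertex $x_0$. The edges with $|f(x)-f(y)|=1$ connect the cube, since otherwise a component could be shifted slightly up and down. Hence $f(x)\equiv d(x,x_0)\pmod 2$, and $f$ is a height function.
\end{proof}

To prove Theorem \ref{main}, it suffices to write
\begin{align}\label{goal}
W=e+aU_1+b|U_2|+o_2(a+b),
\end{align}
where $e$ is deterministic and $(U_1,U_2)\to(Z_1,Z_2)$ in law and with second moments. Indeed, such convergence can be realized by a coupling in $L^2$ \cite[Theorem 6.9]{Vil}.

\subsection{Balls and the Fourier transform}
Let $B(x,s)$ be the closed Hamming ball, which has measure $\Phi_s$. Log-concavity of $p_s$ gives
\begin{align}\label{ratio}
p_s\ge\frac{\kappa\Phi_s}{\sqrt n},\qquad \Phi_{s-1}\le\frac s{n-s+1}\Phi_s\qquad(s\le n/2).
\end{align}
Write $\chi_S(x)=\prod_{j\in S}x_j$ and $\hat g(S)=E[g\chi_S]$. We use two consequences of hypercontractivity \cite[Section 9.5]{OD} for a set $A$ of measure $\alpha$. A $\theta$-correlated pair of points, $0\le\theta\le1$, lies in $A\times A$ with probability at most $\alpha^{2/(1+\theta)}$. Also, $\sum_{|S|\le k}\hat{\II}_A(S)^2\le\alpha^2(\frac{2e}k\log\frac1\alpha)^k$ for $k\le2\log\frac1\alpha$.

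\begin{lemma}\label{balls}
(i) With $\theta=\max(0,y\cdot y'/n)$,
\begin{align*}
\Gamma_s(y,y'):=\mu(B(y,s)\cap B(y',s))\le2\Phi_s^{2/(1+\theta)}.
\end{align*}

(ii) If $g$ is the indicator of a sphere of radius $r\le n/2$ and $S\ne\emptyset,[n]$, then $|\hat g(S)|\le(1-r/n)p_r$.

(iii) Let $\beta_s(k)$ be the Fourier coefficient of the indicator of $B((1,\dots,1),s)$ at a set of size $k\ge1$. Then $\beta_s(1)=q_s$ and $\beta_s(n)=(-1)^sq_s$. If $n^{-C}\le\Phi_s\le n^{-1/2}$, then
\begin{align*}
\sum_{k\ge2}\binom nk\beta_s(k)^4\le n^{-1/2}\cdot nq_s^4.
\end{align*}
\end{lemma}
\begin{proof}
(i) Suppose $y_j=y'_j$. The two indicators are then monotone in the same direction in coordinate $j$, so flipping $y'_j$ cannot increase $\Gamma_s$. Thus $\Gamma_s$ decreases with $d(y,y')$. A $\theta$-correlated copy $y''$ of $y$ has $d(y,y'')\le d(y,y')$ with probability at least $\frac12$, and the mean of $\Gamma_s(y,y'')$ is at most $\Phi_s^{2/(1+\theta)}$.

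(ii) Pick $j\in S$ and $k\notin S$. A uniform $r$-subset of $[n]$ contains exactly one of $j,k$ with probability $\frac{2r(n-r)}{n(n-1)}\ge\frac rn$. On that event its intersection with $S$ is equally likely to be even or odd.

(iii) Summing over one coordinate shows that $\beta_s(k)$ is half the level $k-1$ coefficient of the sphere of radius $s$ in dimension $n-1$. This gives the two values, and also $|\beta_s(k)|=|\beta_s(n+1-k)|$. Put $H_k=\binom nk\beta_s(k)^4$, so that $H_1\ge\kappa\Phi_s^4/n$ by \eqref{ratio}. Fix a large integer $k_0$. For $2\le k\le k_0$, the level $k$ inequality gives $H_k\le C\Phi_s^4n^{-k}\log^{2k}n$. The terms with $k_0<k\le n-k_0$ sum to at most $\Phi_s^2/\binom n{k_0}\le H_1/n$. For $k>n-k_0$, the symmetry gives $H_k\le CH_{n+1-k}/n$.
\end{proof}

\subsection{Concentration inequalities}
Let $G$ be a function of the sample, and let $G^{(i)}$ be its value after resampling $X_i$. The Efron--Stein inequality says that $\Var(G)\le\sum_i\EE(G-G^{(i)})_+^2$. If $|G-G^{(i)}|\le u$ always, McDiarmid's inequality gives $\PP(|G-\EE G|\ge t)\le2e^{-2t^2/(Nu^2)}$. Both are in \cite{BLM}.

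By Freedman's inequality \cite{Fre}, a martingale with increments at most $u$ in absolute value and total conditional variance at most $v$ deviates by $t$ with probability at most $2e^{-t^2/(2v+2ut)}$.

Finally, we use a dimension-free form of Rudelson's inequality \cite[Lemma 1]{Oli}. If $Y_1,\dots,Y_m$ are i.i.d.\ vectors with $|Y_1|^2\le M$ and $\|\EE Y_1Y_1^{\mathsf T}\|\le1$, then for $0<t\le1$,
\begin{align}\label{rudelson}
\PP\Big(\Big\|\frac1m\sum_iY_iY_i^{\mathsf T}-\EE Y_1Y_1^{\mathsf T}\Big\|\ge t\Big)\le4m^2e^{-\kappa mt^2/M}.
\end{align}

\section{For (very) large size $N$}
In this section $c=N/2^n$ is bounded below. Let $\mathcal H_+$ be the set of height functions that vanish at all but $n^{-10}2^n$ odd vertices. Define $\mathcal H_-$ in the same way with even vertices. Put
\begin{align*}
W_\pm=\max_{f\in\mathcal H_\pm}J(f),\qquad F_\pm=\sum_{x:\,\chi(x)=\pm1}|\mu(x)-\mu_N(x)|.
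\end{align*}
Extend the sample to an infinite sequence, and let $N'$ be an independent Poisson variable of mean $N$. The counts $n_x=\#\{i\le N':X_i=x\}$ are i.i.d.\ Poisson$(c)$. The variables $\xi(x)=(c-n_x)/\sqrt c$ have mean $0$, variance $1$ and $\EE e^{|\xi(x)|}\le C$.

\begin{lemma}\label{phases}
With probability at least $1-n^{-10}$, we have $W=\max(W_+,W_-)$.
\end{lemma}
\begin{proof}
Fix a large constant $A$. Write $\err$ for any nonnegative random variable with expectation $O(n^{-A})$. Let $f$ be a maximizing height function, shifted so that $|f|\le n$. Let $m=\EE\xi^+(x)=\EE\xi^-(x)\ge\kappa$.

For every $g$ with $|g|\le n$, we have $|\sqrt cJ(g)-E[g\xi]|\le n|N-N'|/(2^n\sqrt c)=\err$. Comparing $f$ with the function equal to $0$ at odd vertices and to the sign of $\xi$ at even ones, we get
\begin{align}\label{lower}
E[f\xi]\ge m-\err.
\end{align}
Let $P$ be the operator that averages over neighbors. For a directed edge $(x,y)$, put $\partial(x,y)=1-f(x)+f(y)\in\{0,2\}$. Define
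\begin{align*}
\cE=\frac1mE_{x\sim y}\big[\xi^+(x)\xi^-(y)\partial(x,y)\big],\qquad
\zeta_1=\xi^+\Big(1-\frac{P\xi^-}m\Big),\qquad \zeta_2=\xi^-\Big(1-\frac{P\xi^+}m\Big),
\end{align*}
where $E_{x\sim y}$ averages over directed edges. Expanding $\cE$ gives
\begin{align}\label{identity}
E[f\xi]=E[\xi^+]-\cE+E[(f-1)\zeta_1]-E[f\zeta_2].
\end{align}

\emph{Step 1: local estimates.} Call $x$ a sink if $\xi(x)\ge\kappa$ and a source if $\xi(x)\le-\kappa$. For small $\kappa$, each has probability at least $\kappa$. Let $z^i$ denote $z$ with coordinate $i$ flipped. Call $z$ \emph{regular} if
\begin{itemize}
\item $|\xi|\le\log^2n$ on $B(z,1)$, and $|P\xi^\pm(z)-m|\le n^{-1/4}$;
\item for all $i\ne j$, at least $\kappa^3n/2$ indices $k$ make $z^{ik},z^{jk}$ sinks and $z^k$ a source;
\item the previous condition holds with sinks and sources exchanged.
\end{itemize}
By Bernstein's inequality and a union bound, $z$ is irregular with probability smaller than any power of $n$. By Cauchy--Schwarz, irregular vertices contribute $\err$ to each average below.

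Let $u=P(f\xi^-)/P\xi^-$, with $0/0=0$. This is the weighted mean of $f$ over the neighbors carrying excess mass. We claim that each of
\begin{align}\label{three}
E\big[\xi^+|f-1-u|\big],\qquad E_{z\sim y}\big[\xi^-(y)|f(y)-u(z)|\big],\qquad E_{z,i,j}|u(z^i)-u(z^j)|
\end{align}
is at most $C\cE\log^4n+\err$. The first bound is immediate from the definition of $u$.

For the second, it is enough to bound the average of $\xi^-(z^i)\xi^-(z^j)|f(z^i)-f(z^j)|$ over regular $z$. We have
\begin{align*}
|f(z^i)-f(z^j)|\le\partial(z^{ik},z^i)+\partial(z^{ik},z^k)+\partial(z^{jk},z^k)+\partial(z^{jk},z^j).
\end{align*}
Take $k$ as in the second condition and multiply by $\xi^-(z^i)\xi^-(z^j)$. Each term $\partial(x,y)$ then becomes at most $C\xi^+(x)\xi^-(y)\partial(x,y)\log^4n$. The average over these $k$ is at most a constant times the average over all $k$. When $z,i,j,k$ are uniform, each of the four edges is uniform, and the second bound follows.

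For the third, take $k$ as in the last condition and average in the same way the inequality
\begin{align*}
|u(z^i)-u(z^j)|\le|u(z^i)-f(z^{ik})|+\partial(z^k,z^{ik})+\partial(z^k,z^{jk})+|f(z^{jk})-u(z^j)|.
\end{align*}

\emph{Step 2: $\cE$ is small.} Fix a large integer $t$. Both $E|u-P^{2t}u|$ and $E|Pu-P^{2t+1}u|$ are at most $t$ times the last quantity in \eqref{three}. At regular vertices, $|\zeta_1|\le Cn^{-1/4}\xi^+$ and $|\zeta_2|\le Cn^{-1/4}\xi^-$. Therefore
\begin{align*}
\big|E[(f-1-P^{2t}u)\zeta_1]\big|+\big|E[(f-P^{2t+1}u)\zeta_2]\big|\le Cn^{-1/4}\cE\log^6n+\err.
\end{align*}
Each field $\zeta_l$ is centered with bounded variance, and its values at distance greater than $2$ are independent. Since $\max_yP^{2t}(x,y)\le Cn^{-t}$, we get $\EE(P^{2t}\zeta_l(x))^2\le Cn^{2-t}$. As $P$ is self-adjoint and $|u|\le n$, the terms $|E[\zeta_1P^{2t}u]|$ and $|E[\zeta_2P^{2t+1}u]|$ are $\err$ when $t$ is large. So \eqref{identity} gives $E[f\xi]\le m-\cE/2+\err$. Together with \eqref{lower}, this shows $\cE=\err$.

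\emph{Step 3: the two phases.} Join two uniform vertices of the same parity by a uniformly random geodesic, cut into at most $n/2$ double steps. This shows that the mean deviation of $u$ from its average on each parity class is at most $Cn$ times the last quantity in \eqref{three}.

Now take $A$ large and apply Markov's inequality. With probability at least $1-n^{-10}$ there are integers $\alpha,\beta$ and an exceptional set of measure at most $n^{-12}$, outside which every vertex is regular and
\begin{align*}
f&=\alpha\text{ on even sources},& f&=\alpha+1\text{ on odd sinks},\\
f&=\beta\text{ on odd sources},& f&=\beta+1\text{ on even sinks}.
\end{align*}
Consider a vertex at distance more than $1$ from the exceptional set. If it is odd, it has neighbors with values $\alpha$ and $\beta+1$. If it is even, it has neighbors with values $\beta$ and $\alpha+1$. The differences $\beta+1-\alpha$ and $\alpha+1-\beta$ thus lie in $\{0,\pm2\}$. Their sum is $2$, so one of them equals $2$. This forces $f$ to be constant on all such vertices of one parity. Hence a shift of $f$ lies in $\mathcal H_+\cup\mathcal H_-$.
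\end{proof}

\begin{lemma}\label{densevar}
We have $W=e+\max(F_+,F_-)+o_2(N^{-1/2})$ for a deterministic $e$.
\end{lemma}
\begin{proof}
Resampling one point changes $G=W-\max(W_+,W_-)$ by at most $2n/N$. Since $\PP(G=0)\ge\frac12$, McDiarmid's inequality gives $\|G\|_{L^4}\le Cn/\sqrt N$. By Lemma \ref{phases} and Cauchy--Schwarz, $\EE G^2\le Cn^{-3}/N$.

Flipping one coordinate shows that $\Delta_\pm=W_\pm-F_\pm$ have the same law. It remains to prove $\Var(\Delta_+)=o(1/N)$. Let $f$ attain $W_+$, and let $Y$ consist of the odd vertices where $f\ne0$ together with their neighbors. Then $\mu(Y)\le2n^{-9}$. At even vertices outside $Y$, the value of $f$ can be chosen freely in $\{-1,1\}$. Hence, with $g=\mu-\mu_N$,
\begin{align*}
\Delta_+=\sum_{x\in Y}\big(f(x)g(x)-|g(x)|\,\II(x\text{ even})\big).
\end{align*}
With the same $f$ and $Y$, this expression is a lower bound for $\Delta_+$ at any other sample. So resampling $X_i$ can decrease $\Delta_+$ only if the old or the new point lies in $Y$, and then by at most $(n+2)/N$. By Cauchy--Schwarz, $\EE\mu_N(Y)\le(2n^{-9}(1+1/c))^{1/2}$. The Efron--Stein inequality now gives $\Var(\Delta_+)\le Cn^{-2}/N$.
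\end{proof}

\begin{proof}[Proof of \eqref{large} and \eqref{vlarge}]
Let $n_x(M)$ be the counts of the first $M$ points and $S_\pm(M)=\sum_{\chi(x)=\pm1}|n_x(M)-c|$, so that $NF_\pm=S_\pm(N)$. Put $\phi(k)=|k+1-c|-|k-c|$ and $\bar\phi=\EE\phi(n_x)=-\EE[\xi(x)|\xi(x)|]$.

The increments of $S_\pm$ are bounded by $1$, with conditional means $2^{-n}\sum_{\chi(x)=\pm1}\phi(n_x(M))$. Uniformly for $|M-N|\le n\sqrt N$, two distinct counts are within $o(1)$ in total variation of independent Poisson$(c)$ variables. The conditional means are therefore $\bar\phi/2+o_2(1)$. Over $|M-N|$ steps the martingale part has norm at most $|M-N|^{1/2}$. Taking $M=N'$, we obtain
\begin{align*}
S_\pm(N)=S_\pm(N')-\tfrac12\bar\phi\,(N'-N)+o_2(\sqrt N).
\end{align*}
Consequently, up to errors $o_2(1)$,
\begin{align*}
\sqrt N\,\frac{F_++F_-}2=\frac{2^{-n/2}}2\sum_x\big(|\xi(x)|+\bar\phi\,\xi(x)\big),\qquad
\sqrt N\,\frac{F_+-F_-}2=\frac{2^{-n/2}}2\sum_x\chi(x)|\xi(x)|.
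\end{align*}
The two sums are uncorrelated, and the second is centered. After centering, they satisfy Lyapunov's central limit theorem jointly, with the variances $Na^2$ and $Nb^2$ of \eqref{large}. When $c\to\infty$, the variable $\xi(x)$ tends to a standard normal with all moments, which gives \eqref{vlarge}. Since $\max(F_+,F_-)=\frac12(F_++F_-)+\frac12|F_+-F_-|$, Lemma \ref{densevar} yields \eqref{goal}.
\end{proof}

\section{For small size $N$}
The lemmas of this section are also needed in Section 5, so we prove them for
\begin{align}\label{range}
n^{1+\delta}\le N\le2^{(1-\delta)n},\qquad 0<\delta<1/10.
\end{align}

\subsection{Choice of parameters}
If $\Phi_s\ge1/(n^2N)$, the entropy bound for binomial sums gives $s\ge\kappa_0n$ with $\kappa_0=\kappa_0(\delta)\in(0,1)$. Then $p_{s+1}\le p_s/\kappa_0$ and $\Phi_{s+1}\le C_0\Phi_s$, where $C_0=1+1/\kappa_0$. Let $R$ be the least radius with $N\Phi_R\ge\log^2N$, so that $N\Phi_R\le C_0\log^2N$. Set
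\begin{align*}
\tau=\frac{\kappa_0}8,\qquad \cR=\Big\{r:\frac\tau{2C_0}<N\Phi_r\le\tau\Big\},\qquad \gamma=\sum_{r\in\cR}(Np_r)^2,\qquad \eta=\frac1{\sqrt n\log n}.
\end{align*}
We have $\sum_{r\in\cR}Np_r\ge\kappa$. By \eqref{ratio}, it follows that $\kappa n^{-1/2}\le\gamma\le1$, and so $\eta=o(\gamma)$.

Fix $\theta_1<1$ such that two uniform points satisfy $y\cdot y'>\theta_1n$ with probability at most $2^{-(1-\delta/2)n}$. Let $\theta_0=\min(\theta_1,\sqrt{40\log N/n})$, and call $y,y'$ \emph{close} if $y\cdot y'>\theta_0n$. Two uniform points are close with probability
\begin{align}\label{close}
\pi_0\le\max\big(N^{-20},2^{-(1-\delta/2)n}\big).
\end{align}
For points that are not close, Lemma \ref{balls}(i) gives
\begin{align}\label{eps}
N\Gamma_R(y,y')\le\epsilon:=2N\Phi_R^{2/(1+\theta_0)}\le N^{-\kappa}n^{-1}.
\end{align}
For the last inequality, use $N\ge n^{1+\delta}$ if $\theta_0\le\delta/10$. Otherwise use $\theta_0\le\theta_1$ and $\log N\ge\kappa n$.

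\subsection{Fluctuations of $D$ and $V$}
Define
\begin{align*}
U_1=\Big(n\binom N2\Big)^{-1/2}\sum_{i<k}X_i\cdot X_k,\qquad U_2=\frac1{\sqrt N}\sum_i\chi(X_i).
\end{align*}
The variable $U_1$ is a normalized sum over the $n$ coordinates of i.i.d.\ terms with bounded fourth moment. The variable $U_2$ is independent of the first $n-1$ of these terms. Hence $(U_1,U_2)\to(Z_1,Z_2)$ in law and with second moments.

\begin{lemma}\label{DV}
Let $a=\sqrt{\log N}/(2N)$ and $b=\sigma/\sqrt N$. Under \eqref{range},
\begin{align*}
D=\EE D+aU_1+o_2(a+b),\qquad V=bU_2+o_2(a+b).
\end{align*}
Moreover $\sigma\ge\kappa/n$. If $N\ge e^{\lambda n}$, then $\sigma\ge\kappa(\lambda)>0$. If $N\le n^C$, then $\sigma\sim\log N/(3n)$.
\end{lemma}
\begin{proof}
\emph{The size of $\sigma$.} The intervals $[\Phi_s-q_s,\Phi_s+q_s]$, $0\le s<n$, partition $[0,1]$. So $2\sigma$ is the error of the midpoint rule for $\int_0^1g=1$, where $g(u)=N(1-u)^{N-1}$. That is,
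\begin{align}\label{midpoint}
2\sigma=\frac1{24}\sum_s(2q_s)^3g''(u_s)
\end{align}
for some $u_s$ in the $s$-th interval. All terms are nonnegative, and those with $s\in\cR$ give $\sigma\ge\kappa\min_{r\in\cR}(Np_r)^2$. Both lower bounds now follow from \eqref{ratio}.

Suppose $N\le n^C$, and put $\omega=\sqrt{2\log N/n}$. For $1/\log n\le N\Phi_s\le C_0\log^2N$, the usual binomial tail estimates give $n/2-s\sim\omega n/2$ and $q_s\sim p_s/2\sim\omega\Phi_s$, uniformly. Smaller radii are negligible in the sums below because $q_s$ increases there, and larger radii because $(1-\Phi_R)^N\le e^{-\log^2N}$. Passing to integrals with mesh $2q_s$, we find
\begin{align}\label{Lambda}
2\sigma\sim\frac1{24}\int_0^\infty(2\omega u)^2N^3e^{-Nu}du=\frac{\omega^2}3,\qquad
\Lambda:=\sum_sq_s^2(1-\Phi_s)^{N-2}\sim\frac\omega{2N^2}.
\end{align}

\emph{The Hoeffding decomposition.} The nearest points to $x$ have parity $\chi(x)(-1)^{\rho(x)}$. Therefore
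\begin{align*}
D=\sum_{s=0}^{n-1}E[\II(\rho>s)],\qquad V=\frac1{2N}\sum_i\chi(X_i)+\sum_{s=0}^{n-1}(-1)^sE[\chi\,\II(\rho>s)].
\end{align*}
Write $\II(\rho(x)>s)=\prod_i(1-\Phi_s-h_s(x,X_i))$, with $h_s(x,y)=\II(d(x,y)\le s)-\Phi_s$, and expand. Terms involving different sets of sample points are orthogonal. Call the number of points involved the order. The first order part of $D$ vanishes. By Lemma \ref{balls}(iii) and \eqref{sigma}, the part of $V$ of order at most one is exactly $bU_2$.

Let $c_s=\Gamma_s-\Phi_s^2$. The order $k$ part of $E[\II(\rho>s)]$ has squared norm $\binom Nk(1-\Phi_s)^{2(N-k)}E_{x,x'}[c_s(x,x')^k]$. For $E[\chi\,\II(\rho>s)]$, insert a factor $\chi(x)\chi(x')$. Now apply Taylor's formula to $t\mapsto t^N$, noting that $0\le(1-\Phi_s)^2+c_s\le1-\Phi_s$. In both cases, the part of order at least $j$ has squared norm at most
\begin{align}\label{taylor}
N^j(1-\Phi_s)^{N-j}E_{x,x'}|c_s|^j.
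\end{align}
Radii $s>R$ thus contribute less than any power of $N$. For $s\le R$, \eqref{close} and \eqref{eps} give
\begin{align*}
N^2E[c_s^2]\le N^2E[\Gamma_R^2]\le(N\Phi_R)^2(\epsilon/N+\pi_0)\le N^{-1-\kappa}.
\end{align*}
So all terms of order at least two have total norm at most $CnN^{-(1+\kappa)/2}$. Since $b\ge\kappa/(n\sqrt N)$, this proves the lemma when $N\ge n^C$ for a large $C$, where also $a=o(b)$.

Suppose finally that $N\le n^C$. Radii with $\Phi_s\le N^{-4}$ contribute at most $nN^{-3}$, by \eqref{taylor} with $j=2$. For the other $s\le R$, Lemma \ref{balls}(i) and the subgaussian tail of $x\cdot x'$ give $E|c_s|^3\le C\Phi_s^6$. By \eqref{ratio}, the terms of order at least three have total norm at most
\begin{align*}
CN^{3/2}\sum_{s\le R}\Phi_s^3\le C\sqrt n\,N^{3/2}\Phi_R^3=o(1/N).
\end{align*}
The second order kernels of $E[\II(\rho>s)]$ and $E[\chi\,\II(\rho>s)]$ are $(1-\Phi_s)^{N-2}$ times
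\begin{align*}
\sum_{S\ne\emptyset}\beta_s(|S|)^2\chi_S(y)\chi_S(y')\quad\text{and}\quad
\sum_{S\ne\emptyset,[n]}\beta_s(|S|)\beta_s(n-|S|)\chi_S(y)\chi_{S^c}(y').
\end{align*}
By Lemma \ref{balls}(iii) and Cauchy--Schwarz, these equal $q_s^2\,y\cdot y'$ and $0$, up to errors of norm $Cn^{-1/8}\sqrt n\,q_s^2$. Sum over $s$ and over pairs of sample points. Since $\Lambda(n\binom N2)^{1/2}\sim a$ by \eqref{Lambda}, the second order parts of $D$ and $V$ are $aU_1+o_2(a)$ and $o_2(a)$.
\end{proof}

\subsection{Cells and ties}
The \emph{sample seen from $i$} is obtained by deleting every other point that is close to $X_i$. Let $T_i(x)$ be the set of indices nearest to $x$ in that sample. Define
\begin{gather*}
v_i=E\Big[\frac{\II(i\in T_i)}{|T_i|}\Big],\qquad w_{ik}=\mu\{x:T_i(x)=\{i,k\},\ d(x,X_i)\in\cR\}\quad(k\ne i),\\
K(y,y')=\II(y,y'\text{ not close})\,\mu\{x:d(x,y)=d(x,y')\in\cR\}.
\end{gather*}
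Thus $v_i$ is a cell volume, $w_{ik}$ measures ties, and $w_{ik}\le K_{ik}:=K(X_i,X_k)$.

We also need near ties between opposite parities. Let $z_{ik}$ be the measure of the set of $x$ such that, for some $r\in\cR$, we have $d(x,X_i)=r-1$ and $d(x,X_k)=r$, and no other sample point lies in $B(x,r)$.

Let $\cB$ be the set of $i$ such that $X_i$ is close to another sample point. Split the indices into two fixed halves $I_1,I_2$, whose sizes differ by at most one.

\begin{lemma}\label{cells}
With probability at least $1-N^{-11}$, each parity class contains at least $N/3$ indices, and for every $i$,
\begin{align}\label{degrees}
|Nv_i-1|\le\eta,\qquad \Big|N\sum_{k\text{ in the other half}}K_{ik}-\frac\gamma2\Big|\le\eta,\qquad N\sum_{k\ne i}(K_{ik}-w_{ik})\le\tau\gamma+\eta.
\end{align}
Moreover, for every $i\notin\cB$, both $N\sum_kz_{ik}$ and $N\sum_kz_{ki}$ lie in $[\kappa\gamma,C\gamma]$.
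\end{lemma}
\begin{proof}
The class sizes follow from Hoeffding's inequality. Condition on $X_i$, and compute all five quantities in the sample seen from $i$. Vertices outside $B(X_i,R)$ contribute at most $N(1-\Phi_R+\pi_0)^{N-1}$ to the mean of $Nv_i$. This is smaller than any power of $N$, so we may discard them by Markov's inequality.

Each quantity now has the form $Y=NE[\II_{B(X_i,R)}F]$. Here $F(x)$ depends only on the sample points in $B(x,R)$, and changes by at most $2$ when one is inserted. For example, for the third quantity,
\begin{align*}
F(x)=\II(r\in\cR)\,M_=\,\II(M_\le\ge2),
\end{align*}
where $r=d(x,X_i)$, and $M_=$ and $M_\le$ count the other points at distance exactly $r$ and at most $r$ from $x$.

Inserting a point $y$ that is not close to $X_i$ changes $Y$ by at most $2N\Gamma_R(X_i,y)\le2\epsilon$. The mean of $\Gamma_R(X_i,\cdot)$ is $\Phi_R^2$. So the Doob martingale of $Y$ has increments at most $4\epsilon$ and total conditional variance at most $4\epsilon(N\Phi_R)^2$. By Freedman's inequality and \eqref{eps}, $|Y-\EE Y|\le\eta/2$ except with probability $2e^{-N^\kappa}$.

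Deleting the close points changes $\EE Y$ by at most $2N\pi_0\cdot N\Phi_R=o(\eta)$. Without deletion, the first mean is $1-(1-\Phi_R)^N$ by symmetry, and the second is $\gamma/2+O(1/N)$. The third is at most $\sum_{r\in\cR}(Np_r)^2N\Phi_r\le\tau\gamma$. The last two equal $N(N-1)\sum_{r\in\cR}p_{r-1}p_r(1-\Phi_r)^{N-2}$, which is of order $\gamma$. A union bound over $i$ finishes the proof.
\end{proof}

The next lemma says that within each parity class, the ties form an expander.

\begin{lemma}\label{expander}
There is an event $\Omega$ of probability at least $1-N^{-10}$ on which the conclusions of Lemma \ref{cells} hold and
\begin{align}\label{cut}
N\sum_{i\in A}\sum_{k\notin A}w_{ik}\ge\kappa\gamma|A|
\end{align}
for every set $A$ consisting of at most half of the indices of one parity class.
\end{lemma}
\begin{proof}
Write
\begin{align*}
L(y,y')=\frac{N^2}\gamma K(y,y')-1-\chi(y)\chi(y')=\sum_S\ell_S\chi_S(y)\chi_S(y').
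\end{align*}
Without the indicator in its definition, $K$ would be a sum of convolution squares of spheres. Its coefficients at $\emptyset$ and $[n]$ would then be $\gamma/N^2$. The indicator changes each coefficient by at most $\Phi_R\pi_0=o(\gamma/N^2)$. So Lemma \ref{balls}(ii) gives $|\ell_S|\le1-\kappa_0+o(1)$ for all $S$. Since $K\le\epsilon/N$, we also have $\sum_S\ell_S^2\le C+CN\epsilon/\gamma\le N^{1-\kappa}$.

We apply \eqref{rudelson} twice, with $t=1/\log N$. First apply it to the vectors $(\ell_S\chi_S(X_k))_S$ for $k\in I_2$. Their Gram matrix is $(E_y[L(y,X_k)L(y,X_l)])_{k,l\in I_2}$, and we find that it has norm at most $|I_2|(1-\kappa_0+o(1))^2$.

Next condition on these points, and apply \eqref{rudelson} to the vectors $|I_2|^{-1/2}(L(X_i,X_k))_{k\in I_2}$ for $i\in I_1$, each replaced by zero if its squared length exceeds $N^{1-\kappa}$. The first application bounds their second moment matrix. Under \eqref{degrees}, the squared lengths are at most $C+CN\epsilon/\gamma$, so no vector is replaced. Hence, on an event of the required probability,
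\begin{align}\label{norm}
\big\|(L(X_i,X_k))_{i\in I_1,k\in I_2}\big\|\le(1-\kappa_0+o(1))N/2.
\end{align}

Let $\mathcal C$ be the parity class containing $A$, and let $u=\II_A-\frac{|A|}{|\mathcal C|}\II_{\mathcal C}$. Then $|u|^2\ge|A|/2$ and $(\sum_{I_1}u_i)(\sum_{I_2}u_k)\le0$. The kernel $K$ vanishes between opposite parities, and $NK=\frac\gamma N(2+L)$ within a class. Expanding the square and using \eqref{degrees} and \eqref{norm},
\begin{align*}
N\sum_{i\in A}\sum_{k\notin A}K_{ik}\ge N\sum_{i\in I_1}\sum_{k\in I_2}K_{ik}(u_i-u_k)^2
\ge\Big(\frac\gamma2-\eta-\frac\gamma2(1-\kappa_0+o(1))\Big)|u|^2\ge\Big(\frac{\kappa_0}4-o(1)\Big)\gamma|A|.
\end{align*}
Replacing $K_{ik}$ by $w_{ik}$ loses at most $(\tau\gamma+\eta)|A|$, and $\tau=\kappa_0/8$.
\end{proof}

\subsection{The exact formula}
Let $\psi_i^+=\II(X_i\text{ odd})$ and $\psi_i^-=\II(X_i\text{ even})$. The two competing potentials are
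\begin{align*}
f_\pm(x)=\min_i\big(d(x,X_i)+\psi_i^\pm\big).
\end{align*}
They are height functions, and $f_\pm(x)=\rho(x)+\psi_i^\pm$ for any $i\in T(x)$. Hence $J(f_\pm)=D\pm V$, which proves $W\ge D+|V|$.

\begin{lemma}\label{rigid}
On $\Omega$, for every height function $f$ there are a sign $\pm$ and an integer $m$ such that
\begin{align*}
J(f)\le D\pm V-\frac{\kappa\gamma}N\sum_i\big|f(X_i)-m-\psi_i^\pm\big|+\frac{Cn^3|\cB|}N.
\end{align*}
\end{lemma}
\begin{proof}
Put $\psi_i=f(X_i)$ and $\bar v_i=E[\II(i\in T)/|T|]$. Then $\bar v_i\le v_i$, with equality for $i\notin\cB$. Write $\varepsilon$ for any quantity of the form $Cn^3|\cB|/N$. We have
\begin{align}\label{slack}
J(f)=D+\sum_i\Big(\bar v_i-\frac1N\Big)\psi_i-\Sigma,\qquad
\Sigma=E\Big[\rho+\frac1{|T|}\sum_{i\in T}\psi_i-f\Big].
\end{align}
The integrand of $\Sigma$ is nonnegative, since $f$ is $1$-Lipschitz.

Choose medians $m_e,m_o$ of $\psi$ on the even and odd indices, from among the values taken. Their difference is odd, and by symmetry we may assume $j=m_o-m_e\ge1$. Let $Q$ be the average over $i$ of the distance from $\psi_i$ to the median of its class.

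Where $T(x)=\{i,k\}$, the integrand of $\Sigma$ is at least $|\psi_i-\psi_k|/2$. In each class, consider the sets $\{\psi\ge t\}$ for integers $t$ above the median and $\{\psi\le t\}$ for integers $t$ below it. At most $n$ of them are nonempty, and exactly $|\psi_i-\psi_k|$ of them separate $i$ from $k$. Apply \eqref{cut} to each, and drop the indices $i\in\cB$, for which $\sum_kw_{ik}\le2v_i\le4/N$. This gives
\begin{align*}
\Sigma\ge\kappa\gamma Q-\varepsilon.
\end{align*}
On the set defining $z_{ik}$, the integrand is at least $\psi_i-\psi_k-1$. These sets are disjoint. Sum over odd $i$ and even $k$, using Lemma \ref{cells} outside $\cB$, and the bound $\Phi_R\le Cn^2/N$ for the row and column sums of $z$ on $\cB$. This gives
\begin{align*}
\Sigma\ge\kappa\gamma(j-1)-C\gamma Q-\varepsilon.
\end{align*}
Let $Q'=\frac1N\sum_i|\psi_i-m_e-\psi_i^+|$, so that $Q'\le Q+j-1$. The two bounds together imply $\Sigma\ge\kappa\gamma Q'-\varepsilon$.

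Finally, $\sum_i(\bar v_i-\frac1N)(m_e+\psi_i^+)=V$. By \eqref{degrees}, the middle term in \eqref{slack} is therefore at most $V+\eta Q'+\varepsilon$. Since $\eta=o(\gamma)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of \eqref{formula} and \eqref{small}]
By Lemma \ref{rigid}, $W=D+|V|$ on $\Omega\cap\{\cB=\emptyset\}$. This event fails with probability at most $N^{-10}+N^2\pi_0$, which tends to zero for $N\le2^{(1/2-\delta)n}$. This proves \eqref{formula}.

If $N\le2^{n/4}$, the failure probability is $o(n^{-4}N^{-1})$. Since $0\le W-D-|V|\le n$ and $\sigma\ge\kappa/n$, we obtain
\begin{align}\label{L2}
W=D+|V|+o_2(\sigma/\sqrt N)\qquad(n^{1+\delta}\le N\le2^{n/4}).
\end{align}
Lemma \ref{DV} now gives \eqref{goal}, and hence \eqref{small}.
\end{proof}

\section{For intermediate size $N$}
Assume now that $2^{n/4}\le N\le2^{(1-\delta)n}$. The sample may contain clusters of close points, and the optimal potential may dip below $f_\pm$ at them. We do not compute the resulting correction. It is enough to show that it fluctuates very little.

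Put $\nu=2^{-\delta n/4}$. Let $\mathcal H$ be the set of $h\in\{0,1,\dots,2n\}^N$ with at most $\nu N$ nonzero entries. Define
\begin{align*}
g_h^\pm(x)=\min_{k:\,h_k>0}\big(d(x,X_k)+\psi_k^\pm-h_k\big),\qquad
\Delta_\pm=\max_{h\in\mathcal H}\Big\{\frac1N\sum_kh_k-E\big[(f_\pm-g_h^\pm)_+\big]\Big\},
\end{align*}
where an empty minimum is $+\infty$. Note that $0\le\Delta_\pm\le2n$.

\begin{lemma}\label{defects}
With probability at least $1-2N^{-10}$, we have $W=\max(D+V+\Delta_+,\,D-V+\Delta_-)$.
\end{lemma}
\begin{proof}
Testing $J$ on $\min(f_\pm,g_h^\pm)$ shows that $W$ is at least the right side.

The number of points close to an earlier point is dominated by a Binomial$(N,2^{-\delta n/2})$ variable, and so is the number close to a later point. Hence $|\cB|\le4N2^{-\delta n/2}$ with probability at least $1-N^{-10}$. We work on this event and on $\Omega$.

Let $f$ be a maximizing height function. Since $J(f)\ge D+|V|$, Lemma \ref{rigid} shows that, after a shift and for one of the signs, $f(X_i)=\psi_i^\pm$ for all but $\nu N$ indices. Say the sign is $+$. All differences $f(X_i)-\psi_i^+$ are then even, and at most $2n$ in absolute value. By optimality, $f(x)=\min_i(d(x,X_i)+f(X_i))$. It remains to show that no difference is positive, for then $f=\min(f_+,g_h^+)$ with $h_i=\psi_i^+-f(X_i)$.

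Suppose the largest difference is positive, and let $A$ be the set of indices attaining it. Lower $f(X_i)$ by $1$ for $i\in A$ in the formula for $f$. The value at $x$ drops only if some $i\in A$ attained the minimum at $x$. In that case $d(x,X_i)+\psi_i^++2\le d(x,X_k)+\psi_k^+$ for all $k\notin A$, so $T(x)\subseteq A$. Hence $J$ increases by at least $|A|/N-\mu(T\subseteq A)$.

If $i\in T(x)$, then $i\in T_i(x)\subseteq T(x)$. Applying \eqref{cut} to the even and odd parts of $A$, we get
\begin{align*}
\mu(T\subseteq A)\le\sum_{i\in A}E\Big[\frac{\II(i\in T_i\subseteq A)}{|T_i|}\Big]
\le\sum_{i\in A}\Big(v_i-\frac12\sum_{k\notin A}w_{ik}\Big)\le(1+\eta-\kappa\gamma)\frac{|A|}N<\frac{|A|}N.
\end{align*}
This contradicts the optimality of $f$.
\end{proof}

\begin{lemma}\label{defectvar}
We have $\EE\Delta_+=\EE\Delta_-$ and $\Var(\Delta_\pm)=o(1/N)$.
\end{lemma}
\begin{proof}
Flipping one coordinate exchanges $\Delta_+$ and $\Delta_-$, so it suffices to bound $\Var(\Delta_+)$. Let $h$ attain $\Delta_+$, and put $g=g_h^+$. Since $\Delta_+\ge0$, we have $\mu(g<f_+)\le2n\nu$.

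Let $f_i$ and $g_i$ be the minima defining $f_+$ and $g$ with the index $i$ omitted, and let $Y_i=\{f_+<f_i\}\cap\{g_i<f_i\}$. After resampling $X_i$, use $h$ with its $i$-th entry set to zero. The new $f_+$ is at most $f_i$, so
\begin{align*}
\Delta_+-\Delta_+^{(i)}\le\frac{h_i}N+E\big[(f_i-g_i)_+-(f_+-g)_+\big]\le\frac{h_i}N+(n+1)\mu(Y_i).
\end{align*}
The difference $f_i-f_+$ is even, so $T=\{i\}$ on $Y_i$. Thus the sets $Y_i$ are disjoint, and $\mu(Y_i)\le v_i\le2/N$ on $\Omega$. The Efron--Stein inequality gives
\begin{align}\label{ES}
\Var(\Delta_+)\le\frac{Cn^2}N\Big(\nu+\EE\mu\Big(\bigcup_iY_i\Big)\Big)+Cn^2N^{-9}.
\end{align}

Let $l=\lceil\sqrt n\,\rceil$. If $f_i(x)-f_+(x)>l$ for some $i$, then either $\rho(x)\le R-l$ or $B(x,R)$ contains at most one sample point. Here $R\le(\frac12-\kappa)n$, so by \eqref{ratio} this has probability at most $e^{-\kappa\sqrt n}$.

Now take $x\in Y_i$ with $f_i(x)-f_+(x)\le l$. Choose $k\ne i$ attaining $g_i(x)$, and put
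\begin{align*}
\phi_k=d(\cdot,X_k)+\psi_k^+-h_k,\qquad \phi_i=d(\cdot,X_i)+\psi_i^+.
\end{align*}
At $x$ we have $\phi_k<f_i\le\phi_i+l$. Flip, one at a time, coordinates at which $x$ agrees with $X_i$ but not with $X_k$. Each flip lowers $\phi_k$ by $1$, raises $\phi_i$ by $1$, and preserves $\phi_k<f_i$. After $l$ flips we have $\phi_k<\phi_i$. If the coordinates run out earlier, then
\begin{align*}
\phi_k-\phi_i=-d(X_i,X_k)+\psi_k^+-\psi_i^+-h_k<0
\end{align*}
already. Either way we reach a vertex where $g\le\phi_k<\min(f_i,\phi_i)=f_+$.

So these $x$ lie within distance $l$ of $\{g<f_+\}$, and their measure is at most $(n+1)^l\,2n\nu\le e^{-\kappa n}$. Inserting both estimates in \eqref{ES} proves the lemma.
\end{proof}

\begin{proof}[Proof of \eqref{inter} and \eqref{mean}]
For $N\ge2^{n/4}$ we have $\sigma\ge\kappa$. Lemmas \ref{defects} and \ref{defectvar} give
\begin{align*}
W=e+D+|V|+o_2(\sigma/\sqrt N)
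\end{align*}
with $e=\EE\Delta_+$. For smaller $N$, the same holds with $e=0$ by \eqref{L2}. When $N\ge n^2$, the estimates for $\sigma$ in Lemma \ref{DV} show that $\sqrt{\log N}/N=o(\sigma/\sqrt N)$. That lemma then gives
\begin{align*}
W=e+\EE D+\frac\sigma{\sqrt N}|U_2|+o_2(\sigma/\sqrt N),
\end{align*}
which proves \eqref{inter}. If $N\le2^{(1/2-\delta)n}$, then \eqref{formula} forces $e=o(\sigma/\sqrt N)$. Since $\EE D=\sum_{s<n}(1-\Phi_s)^N$, taking expectations proves \eqref{mean}.
\end{proof}

\section{Conclusion}
Up to a deterministic shift and a negligible error, the matching distance on the Boolean cube is the larger of two explicit statistics, one for each parity. The two are asymptotically jointly Gaussian. Their half sum gives the term $aZ_1$, and their half difference gives $b|Z_2|$.

Our theorems do not cover $N\le n^{1+o(1)}$, or the window $2^{(1-o(1))n}\le N=o(2^n)$. We expect \eqref{inter} to hold throughout the latter window. There the nearest neighbor distance is $o(n)$, and the spectral gap used in Lemma \ref{expander} tends to zero. We also do not know the exact range of $N$ for which \eqref{formula} holds with high probability.

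\end{document}
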